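\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1.~~}}

\title{\bf A Short Proof of Coverage for\\ Conformal Sensitivity Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal sensitivity analysis predicts an individual's potential outcome while allowing for a bounded amount of hidden confounding. Its coverage theorem, due to Yin, Shi, Wang and Blei, rests on weighted exchangeability, a union of oracle bands, and a total variation comparison. We give a self-contained proof that uses none of these. One inequality between finite sums, averaged over an i.i.d.\ sample, handles known and estimated propensity scores together. The resulting coverage loss has the optimal constant and does not grow with the confounding strength $\Gamma$. We also find that the original bound for estimated propensity scores needs a correction. At level $\alpha$, it holds in general if and only if $\Gamma\ge\max\{2(1-\alpha),\sqrt{2\alpha}\}$. We prove it throughout that range, and for every $\Gamma$ when the estimated weights have mean one.
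\end{abstract}

\section{Introduction}

A patient deciding on a new medication wants to know how he himself would fare on it. Records of earlier patients can suggest a range of likely outcomes. But those patients were selected for treatment, perhaps for reasons that nobody recorded, and the range should allow for this.

Yin, Shi, Wang and Blei \cite{yin} address the problem with conformal sensitivity analysis (CSA). Given a bound $\Gamma$ on the hidden confounding, CSA returns a predictive band for a potential outcome. Their main result, Theorem~1 of \cite{yin}, makes two claims. If the propensity score is known, the band covers with probability at least $1-\alpha$. If it is estimated, the coverage is at least $1-\alpha-\Gamma D/2$, where $D$ is the $L^1$ error of the inverse propensity weights.

This paper gives a simpler proof. The idea is to let each point of an i.i.d.\ sample take a turn as the target, and to look at the missed point with the smallest score. The inequality that excludes this one point also bounds the total weight of all the missed points. The bound is linear in the weights. We can therefore take its expectation and pass from estimated to true weights by a subtraction.

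The argument yields coverage at least
\[
1-\alpha-\max\{1-\alpha,\ \alpha/\Gamma\}\,D .
\]
This contains the first claim in full. It contains the second whenever $\Gamma\ge\max\{2(1-\alpha),\sqrt{2\alpha}\}$, and so for every $\Gamma\ge2$. For smaller $\Gamma$ the second claim is false as stated. We give counterexamples and show that the constant above is the best possible replacement. The discrepancy comes from a normalizing constant that is dropped in the original proof. Our argument also gives, for every $\Gamma$, the bound obtained when that constant is kept.

\subsection{Related Work}

\noindent\textbf{Conformal inference.~~}
Counting the points of a sample that would be rejected is the basic device of conformal prediction \cite{vovk}. Tibshirani et al.\ \cite{tib} extend the method to a known likelihood ratio by conditioning on the unordered sample; see \cite{abb,bt} for streamlined accounts. Lei and Cand\`es \cite{lei} allow estimated weights. They normalize the weights to define a surrogate target distribution and pay its total variation distance from the true one.

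The ingredients of our proof have precedents. The closest is Harrison's proof that corrected importance sampling $p$-values are valid \cite{harrison}, which combines a change of measure to an i.i.d.\ sample with a deterministic inequality for weighted ranks. Lemma~\ref{lem:moment} below is a version of that inequality with two weight functions, neither of which need be correct. The same change of measure is used for conformal e-values in \cite{meghrazi}. Gibbs, Cherian and Cand\`es \cite{gibbs} express coverage under a shift as a moment condition on the miscoverage indicator. Pournaderi \cite{pour} clears the denominator of the weighted quantile, as we do, and then uses concentration to study training-conditional coverage.

\head{Sensitivity analysis}
The marginal sensitivity model is due to Tan \cite{tan}. Its likelihood ratios have conditional mean one, a constraint used to narrow intervals by Dorn and Guo \cite{dorn} and in \cite[\S3.5]{yin}. Here the constraint removes the factor $\Gamma$ from the coverage loss.

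Jin, Ren and Cand\`es \cite{jin} proposed the same band independently of \cite{yin}, and their Theorem~2.2 is the closest earlier result to ours. It bounds the coverage loss through the amounts by which the true likelihood ratio leaves its estimated range. The same amounts appear in our inequality~\eqref{eq:envelope}. Their bound also has a factor involving the reciprocal of the lower weight and a remainder of order $1/n$, and neither arises here. All numbering and statements quoted from \cite{yin,jin} refer to the arXiv versions.

\section{Conformal Inference under Unmeasured Confounding}

We recall the model, the band, and the guarantee stated in \cite{yin}.

\subsection{Problem Setup}

Units are drawn independently from one population. Each has covariates $X$, a binary treatment $T$, and real potential outcomes $Y(0),Y(1)$. Fix an arm $t$, a level $\alpha\in(0,1)$, and $1\le\Gamma<\infty$. Write $Z=(X,Y(t))$ and
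\[
p=\bP(T=t),\qquad \pi(x)=\bP(T=t\mid X=x),\qquad r(x)=\frac1{\pi(x)}-1 .
\]
Thus $\pi$ is the propensity score if $t=1$ and its complement if $t=0$. Let $\hat\pi$ be an estimate of $\pi$, and put $\hat r=1/\hat\pi-1$. A known propensity score is the case $\hat\pi=\pi$.

\begin{assumption}[SUTVA]\label{as:sutva}
The outcome observed for each unit is $Y(T)$.
\end{assumption}

\begin{assumption}[Strong overlap]
For some $\eta>0$, both $\pi(X)$ and $\hat\pi(X)$ lie in $(\eta,1-\eta)$ almost surely.
\end{assumption}

\begin{assumption}[Marginal sensitivity model]\label{as:msm}
For some function $g$ with values in $[1/\Gamma,\Gamma]$,
\[
\bP(T=t\mid Z)=\frac{1}{1+g(Z)\,r(X)} .
\]
\end{assumption}

Assumption~\ref{as:msm} says that learning $Y(t)$, in addition to $X$, changes the odds of treatment by a factor of at most $\Gamma$.

Let $P$ be the law of $Z$ given $T=t$, and let $Q$ be its unconditional law. The estimate $\hat\pi$ and a real-valued nonconformity score $V(x,y)$ are fitted on a preliminary fold. We condition on that fold and on the treatment labels of the calibration fold. Then $\hat\pi$ and $V$ are fixed, and the calibration points of arm $t$ and the target point are independent, with
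\[
Z_1,\dots,Z_n\sim P,\qquad Z_{n+1}\sim Q .
\]
Write $Z_i=(X_i,Y_i)$ and $V_i=V(Z_i)$ for $1\le i\le n+1$. Ties among the scores are allowed.

\subsection{The Predictive Band and Its Stated Guarantee}

CSA uses the lower and upper weights
\[
\ell(x)=p\,\{1+\hat r(x)/\Gamma\},\qquad u(x)=p\,\{1+\Gamma\hat r(x)\}.
\]
Its band is $\hat C(x)=\{y: V(x,y)\le\hat q(x)\}$, where
\begin{equation}\label{eq:band}
\hat q(x)=\max_{a}\ \operatorname{Quantile}_{1-\alpha}
\left(\frac{\sum_{i=1}^n a_i\delta_{V_i}+a_{n+1}\delta_\infty}{\sum_{i=1}^{n+1}a_i}\right).
\end{equation}
The maximum is over $a_i\in[\ell(X_i),u(X_i)]$ for $i\le n$ and $a_{n+1}\in[\ell(x),u(x)]$. The quantile is the smallest point at which the distribution function is at least $1-\alpha$. A common factor in $\ell$ and $u$ cancels, so $p$ need not be known.

We split the error of $\hat\pi$ according to its sign:
\[
D_+=p\,\E_P(r-\hat r)_+,\qquad D_-=p\,\E_P(\hat r-r)_+,\qquad
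D=D_++D_-=p\,\E_P\Big|\frac1{\hat\pi}-\frac1\pi\Big| .
\]
In this notation, Theorem~1 of \cite{yin} asserts that
\begin{equation}\label{eq:stated}
\bP\{Y_{n+1}\in\hat C(X_{n+1})\}\ \ge\ 1-\alpha-\frac{\Gamma}{2}D ,
\end{equation}
with $D=0$ when the propensity score is known.

\section{Coverage of the Predictive Band}

We identify the likelihood ratio, rewrite a miss as a linear inequality, and average that inequality. The complete proofs are in Appendix~\ref{app:proofs}.

\subsection{From the Sensitivity Model to the Likelihood Ratio}

The causal assumptions enter through Bayes' rule, as they do in \cite{yin,jin}.

\begin{lemma}\label{lem:ratio}
The likelihood ratio $w=dQ/dP$ equals $p(1+gr)$, and $\E_P[g\mid X]=1$.
\end{lemma}

\subsection{From the Predictive Band to a Moment Inequality}

We do not need the value of $\hat q$, only whether the target's score exceeds it. For $1\le j\le n+1$, let $M_j$ be the indicator of the event
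\begin{equation}\label{eq:rule}
(1-\alpha)\sum_{i:\,V_i\ge V_j}u(X_i)\ \le\ \alpha\sum_{i:\,V_i<V_j}\ell(X_i),
\end{equation}
where $i$ ranges over $1,\dots,n+1$. Write $M=M_{n+1}$.

\begin{lemma}\label{lem:rule}
$Y_{n+1}\notin\hat C(X_{n+1})$ if and only if $M=1$.
\end{lemma}

From now on, $\E_P$ denotes expectation when \emph{all} of $Z_1,\dots,Z_{n+1}$ are i.i.d.\ from $P$. Functions written without an argument are evaluated at the last point. The next lemma is the main step.

\begin{lemma}\label{lem:moment}
$(1-\alpha)\,\E_P[uM]\le\alpha\,\E_P[\ell(1-M)]$.
\end{lemma}

The lemma does not involve $Q$, so it holds however poorly the propensity score is estimated.

\subsection{From the Moment Inequality to Coverage}

The miscoverage probability is $\E_P[wM]$, and $\E_P[w]=1$. Subtracting the inequality of Lemma~\ref{lem:moment} gives
\begin{align}
\bP\{Y_{n+1}\notin\hat C(X_{n+1})\}-\alpha
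&=(1-\alpha)\,\E_P[wM]-\alpha\,\E_P[w(1-M)]\notag\\
&\le(1-\alpha)\,\E_P[(w-u)M]+\alpha\,\E_P[(\ell-w)(1-M)]\notag\\
&\le(1-\alpha)\,\E_P(w-u)_++\alpha\,\E_P(\ell-w)_+ .\label{eq:envelope}
\end{align}
With a known propensity score, $\ell\le w\le u$ and the last line is zero. In general, substituting the formulas for the three weights gives the theorem.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:sutva}--\ref{as:msm}, for every $n$,
\[
\bP\{Y_{n+1}\in\hat C(X_{n+1})\}\ \ge\ 1-\alpha-(1-\alpha)D_+-\frac{\alpha}{\Gamma}D_- .
\]
In particular, the coverage is at least $1-\alpha-\max\{1-\alpha,\alpha/\Gamma\}D$, and it is at least $1-\alpha$ when the propensity score is known.
\end{theorem}

To compare with \cite{yin}, let $\hat w=p(1+g\hat r)$ be the estimated likelihood ratio used in their proof, and let $m=\E_P[\hat w]$. By Lemma~\ref{lem:ratio}, $m=\E_P[p/\hat\pi]$. Put
\[
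\Gamma_0(\alpha)=\max\{2(1-\alpha),\sqrt{2\alpha}\}<2 .
\]

\begin{corollary}\label{cor:original}
Under the same assumptions:
\begin{enumerate}
\item[(i)] If $\Gamma\ge\Gamma_0(\alpha)$, then \eqref{eq:stated} holds.
\item[(ii)] If $m=1$, then for every $\Gamma$ the coverage is at least $1-\alpha-D/2$, so \eqref{eq:stated} holds.
\item[(iii)] In all cases, the coverage is at least $1-\alpha-\frac12\E_P|w-\hat w/m|$.
\end{enumerate}
\end{corollary}

Part (iii) is what the total variation argument of \cite{yin} establishes. The proof of their Lemma~3 replaces $\hat w$ by $\hat w/m$, but later evaluates the distance using the formula for $\hat w$ itself. That step is justified when $m=1$.

\subsection{Sharpness of the Constant}

No proof can remove the restriction in Corollary~\ref{cor:original}(i).

\begin{proposition}\label{prop:sharp}
(i) For $\alpha=0.2$, $\Gamma=1$ and $n=5$, there is an instance of Assumptions~\ref{as:sutva}--\ref{as:msm} in which the right side of \eqref{eq:stated} is $0.5525$ and the coverage is below $0.525$.

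(ii) Fix $\alpha$ and $\Gamma$. If the coverage is at least $1-\alpha-KD$ for every $n$ and every instance of the assumptions, then $K\ge\max\{1-\alpha,\alpha/\Gamma\}$. Hence \eqref{eq:stated} holds for all instances if and only if $\Gamma\ge\Gamma_0(\alpha)$.
\end{proposition}

The examples have one binary covariate and no hidden confounding. They are given in Appendix~\ref{app:sharp} and play no part in the proof of Theorem~\ref{thm:main}.

\section{Practical Considerations}

\noindent\textbf{Computing the threshold.~~}
Algorithm~1 of \cite{yin} finds its threshold by a greedy search. It misses the target exactly when \eqref{eq:rule} holds strictly for $j=n+1$, so in boundary cases its band is larger than the one defined by \eqref{eq:band}. Theorem~\ref{thm:main}, Corollary~\ref{cor:original} and Proposition~\ref{prop:sharp} hold for both bands; see Appendix~\ref{app:greedy}.

\head{Marginal coverage and treatment effects}
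Averaging Theorem~\ref{thm:main} over the preliminary fold and the treatment labels replaces $D_+$ and $D_-$ by their expectations. For the individual treatment effect $Y(1)-Y(0)$, one can build a band for each arm and take the set of differences, as in \cite[\S3.4]{yin}. By the union bound, its miscoverage is at most the sum of the two miscoverage bounds.

\section{Discussion}

The shortest earlier route that we know has three stages. One proves validity for exact weights \cite{tib,harrison}, transfers it from a normalized surrogate distribution to the true target \cite{lei,bt}, and embeds the resulting oracle band in the CSA band \cite{yin}. Here a count no longer than the first stage is applied directly to the weights that CSA uses, and the subtraction in \eqref{eq:envelope} does the rest. There is no conditioning on the unordered sample, no oracle band, and no surrogate distribution. Since nothing has to be normalized, the bound comes out directly in terms of the error of $\hat\pi$.

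The constant in Proposition~\ref{prop:sharp} is optimal over all sample sizes and all degrees of overlap. We have not determined the best constant for a fixed $n$ or a fixed $\eta$.

\begin{thebibliography}{99}

\bibitem{abb} A.~N. Angelopoulos, R.~F. Barber and S.~Bates. \emph{Theoretical Foundations of Conformal Prediction}. arXiv:2411.11824, 2024.

\bibitem{bt} R.~F. Barber and R.~J. Tibshirani. Unifying different theories of conformal prediction. arXiv:2504.02292, 2025.

\bibitem{dorn} J.~Dorn and K.~Guo. Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. \emph{J. Amer. Statist. Assoc.}, 118, 2023.

\bibitem{gibbs} I.~Gibbs, J.~J. Cherian and E.~J. Cand\`es. Conformal prediction with conditional guarantees. arXiv:2305.12616, 2023.

\bibitem{harrison} M.~T. Harrison. Conservative hypothesis tests and confidence intervals using importance sampling. \emph{Biometrika}, 99:57--69, 2012. arXiv:1004.2910.

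\bibitem{jin} Y.~Jin, Z.~Ren and E.~J. Cand\`es. Sensitivity analysis of individual treatment effects: a robust conformal inference approach. \emph{Proc. Natl. Acad. Sci. USA}, 120, 2023. arXiv:2111.12161.

\bibitem{lei} L.~Lei and E.~J. Cand\`es. Conformal inference of counterfactuals and individual treatment effects. \emph{J. R. Stat. Soc. Ser. B}, 83:911--938, 2021. arXiv:2006.06138.

\bibitem{meghrazi} A.~Meghrazi and Y.~Li. Backward conformal prediction under covariate shift. arXiv:2610.16048, 2026.

\bibitem{pour} M.~Pournaderi. Sharp training-conditional coverage for conformal prediction under covariate shift. arXiv:2609.33456, 2026.

\bibitem{tan} Z.~Tan. A distributional approach for causal inference using propensity scores. \emph{J. Amer. Statist. Assoc.}, 101:1619--1637, 2006.

\bibitem{tib} R.~J. Tibshirani, R.~F. Barber, E.~J. Cand\`es and A.~Ramdas. Conformal prediction under covariate shift. In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1904.06019.

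\bibitem{vovk} V.~Vovk, A.~Gammerman and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem{yin} M.~Yin, C.~Shi, Y.~Wang and D.~M. Blei. Conformal sensitivity analysis for individual treatment effects. \emph{J. Amer. Statist. Assoc.}, 119:122--135, 2024. arXiv:2112.03493.

\end{thebibliography}

\newpage
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}
\appendix

\section{Proofs}\label{app:proofs}

By strong overlap all weights are bounded, so every expectation below is finite.

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
Bayes' rule gives $dP/dQ=\bP(T=t\mid Z)/p>0$, so $w=p(1+gr)$. The likelihood ratio of $X$ alone is $\E_P[w\mid X]$, and by the same rule it equals $p/\pi=p(1+r)$. Since $r>0$, it follows that $\E_P[g\mid X]=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rule}]
The quantile in \eqref{eq:band} is smaller than $V_{n+1}$ exactly when the mass strictly below $V_{n+1}$ is at least $1-\alpha$, that is, when
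\[
(1-\alpha)\sum_{i:\,V_i\ge V_{n+1}}a_i\ \le\ \alpha\sum_{i:\,V_i<V_{n+1}}a_i .
\]
The atom at infinity supplies the term $i=n+1$ on the left. The target is missed exactly when this holds for every admissible $a$. The most demanding choice has $a_i=u(X_i)$ on the left and $a_i=\ell(X_i)$ on the right, which is \eqref{eq:rule} with $j=n+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
For every sample,
\begin{equation}\label{eq:count}
(1-\alpha)\sum_{i=1}^{n+1}u(X_i)M_i\ \le\ \alpha\sum_{i=1}^{n+1}\ell(X_i)(1-M_i).
\end{equation}
This is clear if every $M_i$ is zero. Otherwise, among the indices with $M_j=1$, choose one with the smallest score. Then $M_i=1$ implies $V_i\ge V_j$, and $V_i<V_j$ implies $M_i=0$. So the left side of \eqref{eq:count} is at most the left side of \eqref{eq:rule}, and the right side of \eqref{eq:count} is at least the right side of \eqref{eq:rule}. Since \eqref{eq:rule} holds for this $j$, so does \eqref{eq:count}.

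Now take expectations. Swapping $Z_i$ and $Z_{n+1}$ preserves the i.i.d.\ law and turns $(X_i,M_i)$ into $(X_{n+1},M)$. Each sum therefore has $n+1$ terms with the same mean, and we divide by $n+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The law $P^n\times Q$ of the data has density $w(Z_{n+1})$ with respect to $P^{n+1}$. By Lemma~\ref{lem:rule} the miscoverage is $\E_P[wM]$, and Lemma~\ref{lem:moment} gives \eqref{eq:envelope}. Since $1/\Gamma\le g\le\Gamma$,
\[
w-u=p(gr-\Gamma\hat r)\le pg\,(r-\hat r),\qquad
\ell-w=p(\hat r/\Gamma-gr)\le \frac p\Gamma\,(\hat r-r).
\]
The difference $r-\hat r$ depends only on $X$, and $\E_P[g\mid X]=1$. Hence $\E_P(w-u)_+\le D_+$ and $\E_P(\ell-w)_+\le D_-/\Gamma$. Insert these bounds in \eqref{eq:envelope}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
(i) The condition $\Gamma\ge\Gamma_0(\alpha)$ is equivalent to $\max\{1-\alpha,\alpha/\Gamma\}\le\Gamma/2$.

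(ii) We have $D_+-D_-=\E_P[p/\pi-p/\hat\pi]=1-m=0$. Thus $D_+=D_-=D/2$, and the loss in Theorem~\ref{thm:main} is $(1-\alpha+\alpha/\Gamma)D/2\le D/2$.

(iii) Dividing Lemma~\ref{lem:moment} by $m$ shows that \eqref{eq:envelope} also holds with $\ell/m$ and $u/m$ in place of $\ell$ and $u$. As $\ell\le\hat w\le u$, the loss is at most
\[
(1-\alpha)\,\E_P(w-\hat w/m)_++\alpha\,\E_P(\hat w/m-w)_+ .
\]
Both expectations equal $\frac12\E_P|w-\hat w/m|$, because $w-\hat w/m$ has mean zero.
\end{proof}

\section{Examples for Sharpness}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $X\sim\mathrm{Bernoulli}(\theta)$ with $0<\theta<1$. Let $Y(0)=Y(1)=X+U$, where $U$ is uniform on $(0,1)$ and independent of $(X,T)$. Then $g\equiv1$, so Assumption~\ref{as:msm} holds for every $\Gamma$. Take $V(x,y)=|y|$. Every unit with $X=1$ has a larger score than every unit with $X=0$. It remains to choose $\theta$, $\pi$ and $\hat\pi$.

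\head{Weights that are too small}
Let $\hat\pi\equiv1/2$, $\pi(0)=1/2$ and $\pi(1)=\varepsilon\in(0,1/2)$. Then $\ell$ and $u$ are constant with $u=\Gamma\ell$, and
\[
D=\E_Q|1-\pi/\hat\pi|=\theta(1-2\varepsilon).
\]
Fix $n>(1-\alpha)\Gamma/\alpha$. If $X_1=\dots=X_n=0$ and $X_{n+1}=1$, then \eqref{eq:rule} for $j=n+1$ reads $(1-\alpha)\Gamma\le\alpha n$, which holds strictly. Therefore
\begin{equation}\label{eq:example}
\bP\{Y_{n+1}\notin\hat C(X_{n+1})\}\ \ge\ \theta\Big(\frac{1-\theta}{1-\theta+2\theta\varepsilon}\Big)^{n}.
\end{equation}

For part (i), take $\alpha=0.2$, $\Gamma=1$, $n=5$, $\theta=1/2$ and $\varepsilon=1/200$. Then $D=0.495$ and $1-\alpha-D/2=0.5525$. The miscoverage is at least $\frac12(100/101)^5\ge\frac12(1-5/101)>0.475$.

For part (ii), the right side of \eqref{eq:example} must be at most $\alpha+KD$. Letting $\varepsilon\to0$ gives $\theta\le\alpha+K\theta$. Letting $\theta\to1$ gives $K\ge1-\alpha$.

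\head{Weights that are too large}
Now specify the odds by
\[
r\equiv\varepsilon,\qquad \theta=\frac1{1+\Gamma\varepsilon},\qquad
\hat r(1)=\varepsilon,\qquad \hat r(0)=\frac{\Gamma(1-\alpha)}{\alpha(1-\theta)},
\]
with $\varepsilon>0$ small enough that $\hat r(0)>\varepsilon$. Since $\pi$ is constant, $P=Q$, and
\[
D=p(1-\theta)\{\hat r(0)-\varepsilon\}\le\Gamma(1-\alpha)/\alpha .
\]
Let $N$ count the calibration points with $X_i=1$, and suppose that $X_{n+1}=1$. For $j=n+1$, the left side of \eqref{eq:rule} is at most $(1-\alpha)(N+1)u(1)$, and the right side is at least $\alpha(n-N)\ell(0)$. After division by $n$, these two bounds converge almost surely to
\[
(1-\alpha)\theta\,u(1)=(1-\alpha)p
\qquad\text{and}\qquad
\alpha(1-\theta)\,\ell(0)=(1-\alpha)p+\alpha(1-\theta)p .
\]
The second limit is larger. Given $X_{n+1}=1$, the probability that \eqref{eq:rule} holds strictly therefore tends to one. Since $K>0$ by the first example, we obtain $\theta\le\alpha+K\Gamma(1-\alpha)/\alpha$. As $\varepsilon\to0$ we have $\theta\to1$, so $K\ge\alpha/\Gamma$.

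The last assertion of (ii) follows by taking $K=\Gamma/2$ and using Corollary~\ref{cor:original}(i).
\end{proof}

\section{The Greedy Threshold}\label{app:greedy}

Sort the calibration points by score, and put the target in position $n+1$ with the placeholder score $\infty$. Give upper weights to positions $k,\dots,n+1$ and lower weights to the rest, and let $F(k)$ be the share of the total weight in positions $k,\dots,n+1$. Then $F(1)=1$ and $F$ is decreasing. Algorithm~1 of \cite{yin} returns the score in position $\hat k=\max\{k:F(k)\ge\alpha\}$.

Put $k=1+\#\{i\le n:V_i<V_{n+1}\}$. The true target score $V_{n+1}$ exceeds the returned threshold exactly when $k>\hat k$, that is, when $F(k)<\alpha$. After clearing the denominator, this is \eqref{eq:rule} for $j=n+1$ with strict inequality. The greedy band thus contains $\hat C$ and inherits every lower bound on its coverage. The examples of Appendix~\ref{app:sharp} use only the strict inequality, so they apply to the greedy band as well.

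\end{document}
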